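# Median and Exact Performance of History-Dependent Policies in Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem of deciding whether most history-dependent policies of a finite-horizon Markov decision process have positive expected reward is shown to be PSPACE-complete. This holds even for explicitly given, *fully-observable* processes with $n$ states, two actions, rewards in $\{-1,0,1\}$, and transition probabilities of $\varepsilon\log n$ bits. For these processes the best and the average performance are computable in polynomial time. PSPACE-completeness is also proved, at the same precision, for attaining a prescribed performance and for deterministic planning under one expected-cost constraint, where the known lower bound was NP-hardness. The hardness comes from the precision of the probabilities. With any constant number of bits, the last two problems are NP-complete, and the median problem is equivalent to finding the sign of a coefficient of an arithmetic circuit, which places it in the counting hierarchy.

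## 1 Introduction

The controller of a Markov decision process (MDP) may base its actions on everything it has seen. If it sees the current state and wants to maximize expected reward, this freedom is useless, because the state and the time suffice. Maximization, however, concerns only one end of the range of performances.

Mundhenk, Goldsmith, Lusena and Allender [12] also asked about the rest of that range. Does some policy have a given performance *exactly*? Is the *median* performance positive? Is the *average*? They answered these questions for stationary and time-dependent policies, obtaining completeness results for NP, PP and PL. History-dependent policies for fully-observable MDPs are left out of their tables, since for the problems tabulated there they behave like time-dependent ones.

We ask how hard it is to test the median history-dependent policy. There are doubly exponentially many such policies, so enumeration takes exponential space. On the other hand, full observability suggests that the problem is no harder than its time-dependent version, which is in PP.

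We show that the problem is PSPACE-complete, with full or partial observability. The same holds for exact policy existence and for its constrained variant. Under full observability, the deciding parameter is the number of bits in a transition probability. For every $\varepsilon>0$, hardness holds with $\varepsilon\log n$ bits, whereas $o(\log n)$ bits give subexponential upper bounds (Corollary 5.4). Table 1 collects the results, with theorem numbers.

| | Constant precision | Precision $\varepsilon\log n$, or unrestricted |
|---|---|---|
| Existence | in P [12, 13] | in P [12, 13] |
| Average | in PL (Section 5) | in PL (Section 5) |
| Exact existence | NP-complete 4.5 | PSPACE-complete 4.7 |
| Constrained existence | NP-complete 4.5 | PSPACE-complete 4.7 |
| Median | equivalent to PosCoeff, in CH 5.3 | PSPACE-complete 5.2 |

Table 1: History-dependent policies for flat, fully-observable MDPs

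The obstacle to a hardness proof is that nothing in the process can remember a truth assignment. There are few states, none is hidden, and the reward depends only on the current state and action. We store the assignment in the *probability of the trajectory*. The performance reveals only sums of exponentially many such probabilities. Reading these sums modulo a power of two counts trajectories, and the equality case of the arithmetic-geometric mean inequality then forces every trajectory to carry a satisfying assignment. This needs congruences between products of small primes. They exist by the pigeonhole principle, and the reduction leaves the task of finding them to the policy.

The closest earlier results are those of [12, Sections 7 and 8]. Abel et al. [1] proposed the fraction of stationary policies below a threshold as a measure of learning difficulty, and proved it NP-hard to compute. For deterministic policies under a cost constraint, NP-hardness goes back to Feinberg [6], and the stationary case is NP-complete (see [4]). McMahan [11] gave a fully polynomial approximation scheme for the finite-horizon history-dependent case with nonnegative rewards. Theorem 4.7 determines the complexity of the problem that this scheme approximates.

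The use of random moves for universal quantifiers is taken from Papadimitriou and Tsitsiklis [13], whose PSPACE-hardness proof relies on hidden states. For fully-observable acyclic MDPs, PSPACE-completeness is known for the probability of staying within a budget [8] and for conditional expectations [3]. Those criteria make use of a reward counter written in binary. Here the criterion is ordinary expectation, and all numbers may be written in unary.

The set of attainable performances can also be described by a circuit over sets of numbers, with union, sumset and scaling gates. Membership is NP-complete for $\{\cup,+\}$-circuits [10]. Yang [15] proved it PSPACE-complete for $\{\cup,+,\times\}$-circuits, using Chinese remaindering. Such circuits can scale by long constants, which correspond to long transition probabilities. Our construction scales only by constants of magnitude at most $n^\varepsilon$.

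Section 2 gives definitions. Section 3 states the problems and two transformations of MDPs. Section 4 treats exact and constrained existence, and Section 5 treats the median and the average.

## 2 Definitions and Preliminaries

### 2.1 Complexity Theory: Counting and Circuits

Reductions are polynomial-time many-one unless stated otherwise. The counting hierarchy is $\mathrm{CH}=\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots\subseteq\mathrm{PSPACE}$.

An *arithmetic circuit* has binary gates $+,-,\times$ and inputs $0,1,z$. We write $[z^e]f$ for the coefficient of $z^e$ in $f$. The problem **PosCoeff** asks, given a circuit for $f$ and a binary number $e$, whether $[z^e]f>0$. Its restriction to circuits without $z$, with $e=0$, is **PosSLP**.

We use the following theorem of Allender et al. [2]: given a circuit without $z$ and a binary number $i$, the $i$th bit of the computed integer can be found in CH.

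For $D$ a power of two, put
$$J_D(z)=1+z+\cdots+z^{D-1}=\prod_{2^i<D}\bigl(1+z^{2^i}\bigr).$$
The next lemma uses standard arguments (cf. [7, 9]).

**Lemma 2.1** *PosCoeff is in* CH*, and is hard for* PP *and for PosSLP.*

**Proof** A circuit with $\sigma$ gates computes a polynomial $f$ of degree at most $2^\sigma$, with coefficients of absolute value at most $2^{2^\sigma}$. Let $L=2^\sigma+2$ and $Z=2^{L+1}$, and let $D$ be the least power of two exceeding $2^\sigma$ and $e$. By repeated squaring, the integer $f(Z)+(2^L-1)J_D(Z)$ has a circuit of polynomial size. Its base-$Z$ digits are $[z^i]f+2^L-1$, for $i<D$. So bit $(L+1)e+L$ is 1 iff $[z^e]f>0$.

Hardness for PosSLP is immediate. For PP, recall that SAT reduces parsimoniously to Subset Sum. The number of satisfying assignments of a formula is therefore a specified coefficient of a product $\prod_i(1+z^{a_i})$. Form these products for $\phi$ and $\neg\phi$, align the two coefficients by powers of $z$, and subtract. □

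### 2.2 Processes, Policies and Performances

As in [12], an MDP is a tuple $M=(\mathcal S,s_0,\mathcal A,\mathcal O,t,o,r)$. It starts in state $s_0$. In state $s$ the controller observes $o(s)\in\mathcal O$. Action $a\in\mathcal A$ earns the integer reward $r(s,a)$ and leads to $s'$ with probability $t(s,a,s')$. The MDP is *fully-observable* if $o$ is the identity. With arbitrary $o$ it is called a POMDP. We put $n=|\mathcal S|$, assume $|\mathcal A|,|\mathcal O|\le n$, and run the process for $n$ steps.

A *history* is a sequence of at most $n$ observations that starts with $o(s_0)$. There are $T=\sum_{j<n}|\mathcal O|^j$ histories. A *policy* $\pi$ maps histories to actions, so policies are deterministic and history-dependent throughout. The *performance* $\mathrm{perf}(M,\pi)$ is the expected total reward.

Let $X(M)$ be the performance of a policy drawn uniformly from all $|\mathcal A|^T$ policies, and let $\zeta(M)=\Pr[X(M)=0]$.

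## 3 Representations and Computational Questions

### 3.1 Flat MDPs and Precision

MDPs are *flat*, that is, given by tables. Rewards are binary integers and probabilities are binary fractions, each of at most $n$ bits. Nothing below changes if polynomially many bits are allowed, and we allow this in intermediate constructions. An MDP has *precision* $b$ if every transition probability has at most $b$ bits after the binary point.

We consider three problems.

- The *policy median problem* asks whether $\Pr[X(M)>0]>1/2$.
- The *exact policy existence problem* asks, given $M$ and a rational $k$, whether some policy has performance $k$.
- The *constrained policy existence problem* asks, given $M$, an integer cost function $r'$ and rationals $k,k'$, whether some policy has performance at least $k$ and expected total cost at most $k'$.

### 3.2 Layered MDPs

A fully-observable MDP is *layered* if it has the following form. Its actions are 0 and 1. It has an absorbing state $\bot$ with reward 0. Every other state $s$ has a depth $d(s)<n$, with $d(s_0)=0$, and moves only to $\bot$ or to states of depth $d(s)+1$.

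The horizon never cuts off a reward in a layered MDP. In particular, adding unreachable states does not change the distribution of $X(M)$. In our constructions, rewards that are not mentioned are 0, and the two actions have the same effect unless we say otherwise.

Let $X_s$ be the performance of a uniformly random policy started in $s$, and write $\sim$ for equality in distribution. Histories that pass through different successors of $s$ are different. Hence $X_\bot=0$ and
$$X_s\sim r(s,a)+\sum_{s'}t(s,a,s')X_{s'},\tag{1}$$
where $a$ is uniform, and $a$ and the variables $X_{s'}$ are mutually independent.

**Lemma 3.1** *From a layered MDP $M$ of precision $b\ge1$, one can compute in polynomial time an integer $\lambda$ and a layered MDP $M'$ of precision $b$, with rewards in $\{-1,0,1\}$, such that $X(M')\sim2^{-\lambda}X(M)$.*

**Proof** Choose the least $\lambda\ge1$ such that every $\rho(s,a)=2^{d(s)-\lambda}r(s,a)$ has absolute value below 1. Fix $s\neq\bot$ and $a$, and write $|\rho(s,a)|=\sum_{k=1}^\lambda\rho_k2^{-k}$ with $\rho_k\in\{0,1\}$.

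In $M'$, action $a$ in $s$ earns nothing and tosses a fair coin. On heads, the process enters a new state $[s,a]$, from which it moves to $s'$ with probability $t(s,a,s')$. On tails, it enters a new chain of $\lambda$ states. The $k$th of these pays $\mathrm{sgn}(\rho(s,a))\rho_k$. Each state of the chain but the last advances with probability $1/2$, and all remaining probability goes to $\bot$.

The $k$th state of the chain is reached from $s$ with probability $2^{-k}$. So the variables of $M'$ satisfy
$$X'_s\sim\rho(s,a)+\tfrac12\sum_{s'}t(s,a,s')X'_{s'}.$$
By (1) and downward induction on depth, $X'_s\sim2^{d(s)-\lambda}X_s$. The new MDP is layered, with $s$ at depth $2d(s)$. □

**Lemma 3.2** *From layered MDPs $M_0,M_1$ of precision $b\ge1$, one can compute in polynomial time a layered MDP $M$ of precision $b$, with rewards in $\{-1,0,1\}$, such that*
$$\Pr[X(M)>0]=\frac12+\frac{\zeta(M_0)-\zeta(M_1)}4.$$

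**Proof** Multiply all rewards by a power of two so that all performances of $M_0$ and $M_1$ are even integers. The first action of the new process selects $i\in\{0,1\}$ and earns $(-1)^i$. The second selects either $M_i$ or a copy of $M_i$ with negated rewards.

Given $i$, the performance is $(-1)^i+Y_i$, where $Y_i$ is symmetric about 0, takes even values, and vanishes with probability $\zeta(M_i)$. It is positive with probability $(1+\zeta(M_0))/2$ if $i=0$, and $(1-\zeta(M_1))/2$ if $i=1$. Average these and apply Lemma 3.1. □

## 4 Exact Policy Existence Problems

### 4.1 Upper Bounds

Let $M$ be a POMDP of precision $b$. We collect the performances of all its policies in one polynomial. For $j<n$, a vector $w\in\mathbf N^{\mathcal S}$, an action $a$ and an observation $\omega$, define
$$g(j,w,a)=2^{b(n-j)}\sum_sw(s)r(s,a),$$
$$w^{a,\omega}(s')=\begin{cases}2^b\sum_sw(s)t(s,a,s')&\text{if }o(s')=\omega,\\0&\text{otherwise.}\end{cases}$$

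A policy $\pi$ attaches a vector $w_h$ to each history $h$. The shortest history gets the unit vector $w_0$ of $s_0$, and $w_{h\omega}=(w_h)^{\pi(h),\omega}$. If $h$ has length $j+1$, then $2^{-bj}w_h(s)$ is the probability of observing $h$ and then being in $s$. Therefore
$$2^{bn}\,\mathrm{perf}(M,\pi)=\sum_hg(|h|-1,w_h,\pi(h)).\tag{2}$$

Each summand is an integer of absolute value at most $G=2^{bn}\max|r|$. Put $E=TG$, and define $F_{n,w}=1$ and
$$F_{j,w}(z)=\sum_{a\in\mathcal A}z^{G+g(j,w,a)}\prod_{\omega\in\mathcal O}F_{j+1,\,w^{a,\omega}}(z).\tag{3}$$
Only pairs $(j,w)$ reached from $(0,w_0)$ by this recursion are considered. A policy consists of a first action and a separate continuation for each next observation. So induction gives
$$F(z):=F_{0,w_0}(z)=\sum_\pi z^{E+2^{bn}\mathrm{perf}(M,\pi)}.\tag{4}$$
This polynomial has degree at most $2E$, and $F(1)=|\mathcal A|^T$. Let $Z=2^{nT+1}$. Since $Z>F(1)$, the coefficients of $F$ are the base-$Z$ digits of $F(Z)$.

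**Lemma 4.1** *Any specified bit of $F(Z)$ or of $F(1)$ can be computed in polynomial space.*

**Proof** Unfolding (3) gives a formula of polynomial depth with binary additions and multiplications, which can be traversed in polynomial space. Its leaves are powers of two whose exponents have polynomial length. All intermediate values are at most $F(1)Z^{2E}$, so they have at most exponentially many bits.

Addition and multiplication need space logarithmic in the length of their operands. We recompute each operand bit whenever it is requested. This uses polynomial space at each of polynomially many levels. □

**Corollary 4.2** *The exact and constrained policy existence problems for POMDPs are in* PSPACE.

**Proof** For the exact problem, check that $2^{bn}k$ is an integer in $[-E,E]$ and that digit $E+2^{bn}k$ of $F(Z)$ is nonzero.

For the constrained problem, let $V$ and $V'$ denote $2^{bn}$ times the performance and the expected cost. Choose an integer $B$ of polynomial length such that $|V|,|V'|<B/2$ for all policies. The reward function $Br+r'$ gives performance $2^{-bn}(BV+V')$, which determines both integers. Run the exact test for every pair $(V,V')$ in this range that meets the two thresholds. □

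Under full observability the recursion may be much smaller. The certificate in the next lemma is an instance of the parse tree types used in [7, Theorem 3.3].

**Lemma 4.3** *Let $M$ be fully-observable, with at most $\delta\ge1$ distinct nonzero transition probabilities. A circuit for $F$ can be built in time $n^{O(\delta)}$. The exact and constrained problems for $M$ can be solved in nondeterministic time $n^{O(\delta)}$, up to a factor polynomial in the input length.*

**Proof** Each vector $w$ in (3) has at most one nonzero entry. That entry is a product of at most $n$ factors drawn from $\delta$ fixed integers. So there are at most $(n+1)^{\delta+2}$ pairs $(j,w)$, and (3) gives the circuit.

For the second claim, guess integers $0\le N(j,w,a)\le n^n$ for $j<n$. They are meant to count the histories $h$ of length $j+1$ with $w_h=w$ and $\pi(h)=a$. Check that $\sum_aN(0,w_0,a)=1$ and that, for $j<n-1$,
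$$\sum_aN(j+1,w',a)=\sum_{(w,a,\omega):\,w^{a,\omega}=w'}N(j,w,a).$$
The counts of any policy satisfy these equations. Conversely, any solution yields a policy, one history length at a time. The right side is the number of histories of the next length that carry $w'$, and we divide these among the actions as the left side prescribes. By (2), the counts determine the performance, and likewise the expected cost. □

### 4.2 Constant Precision

Let $M$ be layered, of precision $b$. For $s\ne\bot$, let $\mu_\pi(s,a)$ be the probability under $\pi$ that $s$ is visited and $a$ is chosen there. Put $\mu_\pi(s)=\mu_\pi(s,0)+\mu_\pi(s,1)$.

With $\Delta=2^{bn}$, each $\Delta\mu_\pi(s,a)$ is an integer in $[0,\Delta]$. Let $\langle\mu_\pi\rangle$ list these integers, using $bn+1$ bits for each. The usual Subset Sum encoding lets one exact performance test any NP property of this list.

**Lemma 4.4** *From a layered MDP $M$ of precision $b\ge1$ and a Boolean circuit $\Gamma$, one can compute in polynomial time a layered MDP $M'$ of precision $b$, with rewards in $\{-1,0,1\}$, such that $\zeta(M')>0$ iff $\Gamma(\langle\mu_\pi\rangle,y)=1$ for some policy $\pi$ of $M$ and some string $y$.*

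**Proof** Assume that $\Gamma$ consists of NAND gates. Introduce a 0/1 variable for each input and each gate, and a second one, $\xi'_g$, for each gate $g$. Let $\xi_{s,a,k}$ be the variable of the input that reads bit $k$ of $\Delta\mu_\pi(s,a)$. Consider the following expressions:

- $\xi_u+\xi_v+2\xi_g-\xi'_g-2$, for each gate $g$ with inputs $u,v$;
- $\xi_{\rm out}-1$, for the output gate;
- $\Delta\mu_\pi(s,a)-\sum_{k=0}^{bn}2^k\xi_{s,a,k}$, for each $s\ne\bot$ and each $a$.

The first vanishes for some $\xi'_g$ iff $\xi_g=\mathrm{NAND}(\xi_u,\xi_v)$. So, for a given $\pi$, the expressions can all be made zero iff $\Gamma$ accepts $(\langle\mu_\pi\rangle,y)$ for some $y$.

Call the expressions $\varphi_0,\varphi_1,\ldots$. Each is an integer of absolute value less than $2\Delta$. Hence they all vanish iff $\sum_i(2\Delta)^i\varphi_i=0$, since the first nonzero one would have to be divisible by $2\Delta$. Number the variables $\xi_1,\xi_2,\ldots$ and expand this sum as
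$$\gamma_0+\sum_{s,a}\gamma(s,a)\mu_\pi(s,a)+\sum_{k\ge1}\gamma_k\xi_k.\tag{5}$$
The coefficients are integers of polynomial length.

The new process tosses a fair coin. On heads it runs $M$ with rewards $\gamma(s,a)$. On tails it walks through a chain with one state per variable. Action $a$ in the $k$th state earns $\gamma_ka$, and the first state also pays $\gamma_0$. A policy freely chooses $\pi$ on one side and $\xi$ on the other, and its performance is half of (5). Now apply Lemma 3.1. □

**Theorem 4.5** *For every fixed $b\ge1$, the exact and constrained policy existence problems for fully-observable MDPs of precision $b$ are* NP*-complete.*

**Proof** Membership is Lemma 4.3 with $\delta=2^b$. For hardness, apply Lemma 4.4 to a trivial $M$ and a circuit that reads only $y$. This reduces circuit satisfiability to the exact problem, which is the case $r'=r$, $k'=k$ of the constrained problem. □

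### 4.3 Logarithmic Precision

We reduce from quantified one-in-three satisfiability [14]. An instance is a formula
$$\Phi=Q_1x_1\cdots Q_vx_v\;(C_1\wedge\cdots\wedge C_m).$$
Each clause lists three literals and is true when exactly one of them is true. The problem is PSPACE-hard, because an ordinary clause $l_1\vee l_2\vee l_3$ can be replaced by
$$(\neg l_1,\eta_1,\eta_2),\quad(l_2,\eta_2,\eta_3),\quad(\neg l_3,\eta_3,\eta_4)$$
with four new innermost existential variables. We assume that every variable occurs. We write $(i,c)$ for the literal that is true when $x_i=c$.

**Lemma 4.6** *From $\Phi$ one can compute in polynomial time a layered MDP $M'$ of precision $O(\log|\Phi|)$, with rewards in $\{-1,0,1\}$, such that $\Phi$ is true iff $\zeta(M')>0$.*

**Proof** We construct a process $M$ and a circuit $\Gamma$ for Lemma 4.4.

*The process.* Put $K=2^{v+1}$ and $\ell=v+2$. Let $p_{j,k}$, for $1\le j\le m$ and $1\le k\le\ell$, be the first $m\ell$ odd primes. Let $b$ be least such that $2^b$ exceeds all of them. By Chebyshev's bound, $b=O(\log(m\ell))$.

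A *filter* with label $(j,\tau)$, where $\tau\in\{0,1\}$, is a chain of $\ell$ states. In its $k$th state, action 1 advances with probability $p_{j,k}2^{-b}$, and action 0 advances with probability $2^{-b}$. The remaining probability goes to $\bot$.

The process has states $q_1=s_0,q_2,\ldots,q_{v+1}$, and $q_{v+1}$ moves to $\bot$. For each $i\le v$ and $c\in\{0,1\}$ it has a *corridor*, which starts in a state $s_{i,c}$ and leads to $q_{i+1}$. The corridor is a series of fresh filters, one for each occurrence of $x_i$. An occurrence in $C_j$ gets the label $(j,\tau)$, where $\tau$ is the truth value of that literal when $x_i=c$.

If $x_i$ is existential, action $c$ in $q_i$ leads to $s_{i,c}$. If $x_i$ is universal, a fair coin chooses between $s_{i,0}$ and $s_{i,1}$. The two corridors of $x_i$ have equal length, so $M$ is layered.

*Runs.* Fix a policy $\pi$. A *run* is a state sequence from $s_0$ that has positive probability under $\pi$. It is *complete* if it ends in $q_{v+1}$. Let $\alpha_i$ be the number of universal quantifiers among $Q_1,\ldots,Q_i$, and let $\alpha=\alpha_v$.

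Filters advance with positive probability under both actions. So there are exactly $2^\alpha$ complete runs, and each run to $s_{i,c}$ extends to exactly $2^{\alpha-\alpha_i}$ of them. The corridors of a complete run spell an assignment. A run to $q_i$ is determined by the values of $x_1,\ldots,x_{i-1}$, so these $2^\alpha$ assignments are the plays of a strategy for the existential player.

Let $\nu_j(h)$ be the number of true literals of $C_j$ on the complete run $h$. The strategy wins iff $\nu_j(h)=1$ for all $j$ and $h$. Let $N_{i,c}$ be the number of runs that end in $s_{i,c}$. The *unweighted* mean of $\nu_j$ over the complete runs is
$$\bar\nu_j=\sum_{(i,c)\in C_j}2^{-\alpha_i}N_{i,c},\tag{6}$$
where repeated literals are counted with multiplicity.

*Keys.* For strings $y_{j,\tau}\in\{0,1\}^\ell$, put
$$u_{j,\tau}=\prod_{k:\;y_{j,\tau}[k]=1}p_{j,k}.$$
The family $y=(y_{j,\tau})$ is a *key* if, for every $j$,
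$$y_{j,0}\ne y_{j,1}\qquad\text{and}\qquad u_{j,0}\equiv u_{j,1}\pmod K.$$
Keys exist because $2^\ell>K$.

We say that $\pi$ *obeys* $y$ if $\mu_\pi(s,a)=0$ whenever $s$ is the $k$th state of a filter labelled $(j,\tau)$ and $a\ne y_{j,\tau}[k]$. In that case, passing such a filter multiplies the probability of any run by $u_{j,\tau}2^{-b\ell}$.

Suppose that $\pi$ obeys a key. Let $\beta_i$ be the number of occurrences of $x_1,\ldots,x_{i-1}$. Let $U_i$ be the product, over these occurrences, of $u_{j,0}$, where $C_j$ is the clause of the occurrence. Every run to $s_{i,c}$ has probability $2^{-\alpha_i-b\ell\beta_i}$ times an integer congruent to $U_i$ modulo $K$. Summing over these runs gives
$$2^{\alpha_i+b\ell\beta_i}\,\mu_\pi(s_{i,c})\equiv N_{i,c}\,U_i\pmod K.\tag{7}$$
Now $U_i$ is odd and $0\le N_{i,c}\le2^v<K$. So (7) determines $N_{i,c}$, and it can be computed in polynomial time from $\langle\mu_\pi\rangle$ and $y$.

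Similarly, a complete run $h$ has probability $2^{-\alpha-3mb\ell}W_h$, where
$$W_h=\prod_{j=1}^mu_{j,1}^{\nu_j(h)}u_{j,0}^{3-\nu_j(h)}.$$
Thus $2^{3mb\ell}\mu_\pi(q_{v+1})$ is the arithmetic mean of the numbers $W_h$. Put $W=\prod_ju_{j,1}u_{j,0}^2$.

*The circuit.* On input $(\langle\mu_\pi\rangle,y)$, the circuit $\Gamma$ makes three checks in order, rejecting at the first failure.

1. The family $y$ is a key, and $\pi$ obeys it.
2. With the numbers $N_{i,c}$ computed from (7), the right side of (6) equals 1 for every $j$.
3. The equation $2^{3mb\ell}\mu_\pi(q_{v+1})=W$ holds.

These checks take polynomial time, so $\Gamma$ can be built in polynomial time.

*Correctness.* Suppose that $\Phi$ is true. Choose a key and a winning strategy. Let $\pi$ obey the key in the filters and follow the strategy in the existential states. It can do so because the history shows the earlier corridors. Then $\nu_j(h)=1$ and $W_h=W$ for all $j$ and $h$, and $\Gamma$ accepts.

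Conversely, suppose that $\Gamma$ accepts $(\langle\mu_\pi\rangle,y)$. By the first check, (7) gives the true counts. By the second, $\bar\nu_j=1$ for every $j$. Hence the geometric mean of the positive numbers $W_h$ is
$$\prod_ju_{j,1}^{\bar\nu_j}u_{j,0}^{3-\bar\nu_j}=W.$$
By the third check, their arithmetic mean is also $W$. The two means agree only when all the numbers are equal. So every complete run satisfies $W_h=W$, that is,
$$\prod_j(u_{j,1}/u_{j,0})^{\nu_j(h)-1}=1.$$
Since $y_{j,0}\ne y_{j,1}$, some prime $p_{j,k}$ has exponent $\pm1$ in $u_{j,1}/u_{j,0}$. It occurs in none of the other ratios. Unique factorization gives $\nu_j(h)=1$ for all $j$ and $h$. The strategy defined by $\pi$ therefore wins, and $\Phi$ is true.

Lemma 4.4 now yields $M'$. □

**Theorem 4.7** *The exact and constrained policy existence problems are* PSPACE*-complete, for POMDPs and for fully-observable MDPs. For every fixed $\varepsilon>0$, hardness holds for fully-observable MDPs with two actions and precision $\varepsilon\log n$. It suffices to use rewards in $\{-1,0,1\}$ for the exact problem, and rewards and costs in $\{0,1,2\}$ for the constrained problem.*

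**Proof** Membership is Corollary 4.2. For hardness, take the MDP of Lemma 4.6, with precision $b=O(\log|\Phi|)$. Add unreachable states until $n\ge2^{b/\varepsilon}$. Its size remains polynomial, and it has a policy of performance 0 iff $\Phi$ is true.

For the constrained problem, use $r+1$ as both reward and cost, in all states including $\bot$, and set $k=k'=n$. □

## 5 Median and Average Performances

**Lemma 5.1** *The policy median problem for POMDPs is in* PSPACE*. For fully-observable MDPs of precision $b$, it reduces to PosCoeff in time $n^{O(2^b)}$.*

**Proof** Use the notation of Section 4.1, and let $D$ be the least power of two exceeding $E$. By (4), the number of policies with positive performance is
$$N_+=\sum_{e>E}[z^e]F=[z^{E+D}](FJ_D).$$
We must decide whether $2N_+>F(1)$. Every coefficient of $FJ_D$ is at most $F(1)<Z$, so $N_+$ is a base-$Z$ digit of $F(Z)J_D(Z)$. The factors of $J_D(Z)$ add only polynomially many levels to the formula in Lemma 4.1. Hence $2N_+$ and $F(1)$ can be compared bit by bit in polynomial space.

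For the second claim, build the circuit for $F$ by Lemma 4.3. Then ask for the sign of the coefficient of $z^{E+D}$ in $2F(z)J_D(z)-F(1)z^{E+D}$. □

**Theorem 5.2** *The policy median problem is* PSPACE*-complete, for POMDPs and for fully-observable MDPs. For every fixed $\varepsilon>0$, hardness holds for layered MDPs of precision $\varepsilon\log n$ with rewards in $\{-1,0,1\}$.*

**Proof** Membership is Lemma 5.1. Let $M_0$ be the MDP of Lemma 4.6. Let $M_1$ pay 1 and move to $\bot$, so that $\zeta(M_1)=0$. Lemma 3.2 gives an MDP $M$ with
$$\Pr[X(M)>0]=\frac12+\frac{\zeta(M_0)}4.$$
This exceeds $1/2$ iff $\Phi$ is true. Pad $M$ as in Theorem 4.7. □

**Theorem 5.3** *For every fixed $b\ge1$, the policy median problem for fully-observable MDPs of precision $b$ is equivalent to PosCoeff. Hence it is in* CH*, and is hard for* PP *and for PosSLP.*

**Proof** By Lemmas 5.1 and 2.1, it remains to reduce PosCoeff to the median problem at precision 1. Let $(f,e)$ be an instance. We first normalize the circuit, much as in [5].

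Represent every gate as a difference of two subtraction-free gates, so that $f=f_0-f_1$. Arrange the new circuit in levels, with the inputs at the bottom, followed by alternating levels of additions and multiplications. Values are passed upward by gates $x+0$ and $x\cdot1$. Keeping two copies of every gate, we may assume that each non-input gate has two distinct children on the level below. We place $f_0$ and $f_1$ on the top level, which is not the input level. Let $\kappa$ be the number of multiplication levels.

A *parse tree* of $f_i$ is obtained by unfolding the circuit from that gate, keeping one child of each addition and both children of each multiplication. Because of the levels, all parse trees of $f_0$ and $f_1$ contain the same number $\sigma$ of addition nodes. By distributivity, $[z^e]f_i$ counts the parse trees with no leaf 0 and exactly $e$ leaves $z$.

Define a layered MDP $M_i$ whose states are the gates and $\bot$. It starts at the gate of $f_i$, which pays $-e$. At an addition, the action selects the child. At a multiplication, a fair coin does. The inputs $1$, $z$ and $0$ pay $0$, $2^\kappa$ and $2^\kappa(e+1)$ respectively, and move to $\bot$.

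The runs of a policy that avoid $\bot$ are the nodes of a parse tree. Different nodes are different histories, so a uniformly random policy produces each parse tree with probability $2^{-\sigma}$. Each leaf is reached with probability $2^{-\kappa}$. The performance is therefore
$$\#\{\text{leaves }z\}+(e+1)\,\#\{\text{leaves }0\}-e.$$
It follows that $\zeta(M_i)=2^{-\sigma}[z^e]f_i$. The MDP $M$ of Lemma 3.2 then satisfies $\Pr[X(M)>0]>1/2$ iff $[z^e]f>0$. □

Since $n^{O(2^b)}=2^{n^{o(1)}}$ when $b=o(\log n)$, Lemmas 4.3 and 5.1 give the following.

**Corollary 5.4** *For fully-observable MDPs of precision $b(n)=o(\log n)$, the exact and constrained problems are in $\mathrm{NTIME}(2^{n^{o(1)}})$, and the median problem reduces in time $2^{n^{o(1)}}$ to a problem in* CH.

So the precision in Theorems 4.7 and 5.2 is of optimal order, unless the corresponding subexponential bound holds for all of PSPACE.

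The average behaves differently. Along any one trajectory the histories are distinct, so a uniformly random policy chooses independent uniform actions on it. A uniformly random time-dependent policy does the same. By linearity of expectation the two averages are equal, and their sign can be decided in PL by [12, Theorem 8.4].

## 6 Discussion and Open Questions

Under full observability, history changes neither the best performance nor the average one. Yet it raises exact existence from NP-complete to PSPACE-complete, and it raises the median problem from PP to PSPACE-complete.

The results also limit a familiar normal form. For maximization, a dyadic transition probability can be replaced by a small network of fair coins. A history-dependent controller sees those coins and can use them to attain new performances. By Theorems 4.5 and 4.7, no other construction avoids this. Unless NP = PSPACE, no polynomial-time transformation to fully-observable MDPs with fair coins preserves the attainability of performance 0.

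Our lower bounds concern exact comparisons. In Theorem 5.2, the fraction of positive policies may exceed one half by a doubly exponentially small amount, and Theorem 4.7 is consistent with the approximation scheme of [11].

We leave two questions. First, is the median problem for fair coins in PP? By Theorem 5.3, this would put PosSLP in PP. Second, are the problems of this paper EXPSPACE-complete for the succinct fully-observable MDPs of [12]? Membership follows by expanding the representation, but we have not proved hardness.
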